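# Exact MISE asymptotics and a phase transition in bandwidth selection for local linear survival estimation with a growing number of covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** This article makes three contributions to local linear estimation of a conditional survival function when the number of covariates satisfies $d\to\infty$ and $d\log d=o(\log n)$. It assumes independent censoring, a smooth positive design density on a cube, a smooth target with nondegenerate curvature and a log-concave product kernel. The estimate is clipped to $[0,1]$. The first contribution is the exact first order value of the smallest mean integrated square error (MISE) over a wide range of diagonal bandwidths. It is governed by Rényi entropies of the kernel and of the design. The second, for i.i.d. covariates, is a sharp threshold at an explicit multiple of $\sqrt{\log n}$, finite unless both kernel and design are uniform. With fewer covariates, the classical bandwidth targeted by plug-in rules is asymptotically optimal. With more, it inflates the MISE by an explicit factor, which can be arbitrarily large. Hold-out cross-validation is optimal on both sides. The third contribution, again for i.i.d. covariates, is the optimal kernel. It passes from the Epanechnikov kernel through the biweight and triweight kernels to the Gaussian as $d^2/\log n$ increases.

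**Keywords** Bandwidth selection · Censoring · Local linear estimation · Growing dimension · Optimal kernel

**MSC Classification** 62G05, 62G20, 62N02

## 1 Introduction.

This article studies the local linear estimator of the conditional survival function, under right censoring, when there are many covariates. Bagkavos et al. (2024) formulated a double smoothed version of this estimator for any number $d$ of covariates, together with a plug-in bandwidth selector. From its rate of convergence for fixed $d$, they argued that the plug-in approach, unlike cross-validation, remains usable when $d$ is large. A plug-in rule, however, estimates the minimizer of an asymptotic approximation (AMISE) to the MISE, and that approximation is derived with $d$ held fixed. The prior question is whether this minimizer is still the right target when $d$ grows and, if it is not, what replaces it.

For fixed $d$ the theory is well developed. The bias and variance are given by Ruppert and Wand (1994), multivariate plug-in rules by Yang and Tschernig (1999), and the optimality of cross-validation in kernel regression by Härdle and Marron (1985). Optimal kernels go back to Epanechnikov (1969); see also Fan et al. (1997). Double smoothing is studied in Fan et al. (1996) and Hansen (2004). Finite sample weaknesses of the AMISE and of plug-in rules are discussed by Marron and Wand (1992) and Loader (1999).

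Much less is known for growing $d$. McDonald (2017) obtains minimax rates for density estimation. The closest works are Biroli and Mézard (2024), on kernel density estimators, and Zavatone-Veth and Pehlevan (2024), on the Nadaraya–Watson smoother. Both take $d$ proportional to $\log n$ and use methods of statistical physics to describe how a few observations come to dominate a kernel sum. The same mechanism underlies the limit theorems of Ben Arous et al. (2005) and the sample size criterion for importance sampling of Chatterjee and Diaconis (2018). I am not aware of an earlier determination of the optimal MISE of a local linear estimator in growing dimension, or of the dimension at which the classical bandwidth fails.

The results hold for $d\to\infty$ with $d\log d=o(\log n)$, under the assumptions of Section 6.1. Up to a factor $\log\log n$, this is the whole range in which the usual bandwidth order $n^{-1/(d+4)}$ tends to zero. Theorem 1 identifies the correct variance term, and Theorem 2 gives the exact first order minimum of the MISE. For i.i.d. covariates, Theorem 3 locates the failure of the AMISE bandwidth at $d\asymp\sqrt{\log n}$, long before $d$ reaches $\log n$, and Theorem 4 finds the optimal kernel. Theorem 5 shows that hold-out cross-validation attains the minimum.

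Section 2 defines the estimator and bounds its MISE. Section 3 treats the choice of bandwidth and kernel, Section 4 evaluates the constants and Section 5 concludes. Assumptions, lemmas and proofs are in Section 6.

## 2 Local linear estimation with many covariates.

### 2.1 Notation and definition of the estimator.

Let $T$ be a survival time and $\mathbf X$ a covariate vector with density $f$ on $Q=[0,1]^d$. The censoring time $U$ is independent of $(T,\mathbf X)$ and has c.d.f. $G$. The data are $n$ independent copies of $(\mathbf X,Y,\delta)$, where $Y=\min(T,U)$ and $\delta=\mathbf 1_{\{T\le U\}}$. The target is $F(y|\mathbf x)=P(T\le y|\mathbf X=\mathbf x)$, or equivalently the survival function $1-F$, for $y$ in an interval $I=[\tau_0,\tau_1]$.

Let $k$ be a symmetric log-concave density, such as the Gaussian, Epanechnikov, biweight or uniform kernel. Put $K(\mathbf u)=\prod_jk(u_j)$, $\mu_2=\int u^2k$ and $R(k)=\int k^2$. For $\mathbf H=\mathrm{diag}(h_1,\dots,h_d)$ and $\mathbf x\in Q$, set
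$$
\mathbf u_i=\mathbf H^{-1}(\mathbf X_i-\mathbf x),\quad K_i=K(\mathbf u_i),\quad \mathbf z(\mathbf u)=(1,\mathbf u^\top)^\top,\quad \mathbf z_i=\mathbf z(\mathbf u_i).
$$
The local linear weights and the responses are
$$
w_i=K_i\,\mathbf e_1^\top\mathbf S^{-1}\mathbf z_i,\qquad \mathbf S=\sum_{i=1}^nK_i\mathbf z_i\mathbf z_i^\top,\qquad \hat Z_i(y)=\frac{\delta_iW\{(y-Y_i)/b\}}{1-\hat G(Y_i)} .
$$
Here $\mathbf e_1=(1,0,\dots,0)^\top$, $W$ is an integrated kernel, $b$ is the time bandwidth and $\hat G$ is the Kaplan–Meier estimator of $G$. The estimator is
$$
\hat F_L(y|\mathbf x)=\Big[\sum_{i=1}^nw_i\hat Z_i(y)\Big]_0^1, \tag{1}
$$
where $[\cdot]_0^1$ denotes clipping to $[0,1]$, and $\hat F_L=0$ if $\mathbf S$ is singular. Apart from conventions, this is the estimator of Bagkavos et al. (2024). Some safeguard such as clipping is needed, since an unmodified local linear estimator can have infinite variance (Seifert and Gasser 1996).

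Write $\|g\|^2=\int_I\int_Qg^2f\,d\mathbf x\,dy$ and $\mathrm{MISE}(\mathbf H)=\mathbb E\|\hat F_L-F\|^2$. The boundary of $Q$ is included in the loss. Let $\eta=n^{-1/(d+4)}$, and let $\mathcal H$ be the set of diagonal matrices with
$$
\eta^{5/4}\le h_j\le\eta^{3/4},\qquad j=1,\dots,d .
$$
The time bandwidth satisfies $b\le\eta^{3/2}$. This allows the order $n^{-2/(d+5)}$ recommended by Bagkavos et al. (2024).

### 2.2 Asymptotic properties of the estimator.

With $\partial_j=\partial/\partial x_j$, the standard approximation to the MISE is
$$
\mathrm{AMISE}(\mathbf H)=B(\mathbf H)+\frac{\sigma^2R(k)^d}{n|\mathbf H|},\qquad B(\mathbf H)=\frac{\mu_2^2}{4}\Big\|\sum_{j=1}^dh_j^2\partial_j^2F\Big\|^2. \tag{2}
$$
Here $\sigma^2$ is the integral over $I\times Q$ of the conditional variance of the response formed with the true $G$. Define also
$$
V(\mathbf H)=\iint\min\Big\{1,\frac{K(\mathbf u)}{n|\mathbf H|f(\mathbf x)}\Big\}K(\mathbf u)f(\mathbf x)\,d\mathbf u\,d\mathbf x. \tag{3}
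$$

**Theorem 1** *Under assumptions A1–A5, there is a constant $C$ such that, uniformly in $\mathbf H\in\mathcal H$,*
$$
\{1-o(1)\}B(\mathbf H)+d^{-C}V(\mathbf H)\le\mathrm{MISE}(\mathbf H)\le\{1+o(1)\}B(\mathbf H)+d^{C}V(\mathbf H).
$$

**Remark 1** Without the truncation at 1, (3) equals $R(k)^d/(n|\mathbf H|)$. The ratio inside (3) is the nominal weight of an observation at $\mathbf x+\mathbf H\mathbf u$. In high dimension the untruncated integral can be dominated by rare configurations in which this ratio is enormous, and the actual estimator normalizes such weights away. The effect is lost when $\mathbf S$ is replaced by its expectation, as in equivalent kernel arguments. The factors $d^{\pm C}$ will not affect the first order optimum, because $V$ falls very steeply as the bandwidths increase.

## 3 Bandwidth and kernel selection.

Let $\mathbf v$ attain the minimum
$$
\Theta=\min\Big\{\Big\|\sum_jv_j\partial_j^2F\Big\|^2:\ v_j>0,\ \prod_jv_j=1\Big\},
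$$
and put $\mathbf D=\mathrm{diag}(v_1^{1/2},\dots,v_d^{1/2})$. This matrix fixes the relative sizes of the bandwidths. Their common scale is determined by
$$
t_\rho=\Big\{n^{-\rho}\Big(\int k^{1+\rho}\Big)^d\int_Qf^{1-\rho}\Big\}^{1/(4+\rho d)},\qquad t_*=\min_{0\le\rho\le1}t_\rho. \tag{4}
$$
Set $\epsilon_d=d^{-1/3}$ and $\mathbf H_*=e^{\epsilon_d}t_*\mathbf D$. The symbol $\sim$ means that the ratio of the two sides tends to 1.

**Theorem 2** *Under assumptions A1–A6,*
$$
\mathrm{MISE}(\mathbf H_*)\sim\inf_{\mathbf H\in\mathcal H}\mathrm{MISE}(\mathbf H)\sim\tfrac14\mu_2^2\,\Theta\,t_*^4. \tag{5}
$$
*Every sequence in $\mathcal H$ that attains this value to first order has $|\mathbf H|^{1/d}\sim t_*$. If $\mathbf H\in\mathcal H$ and $|\mathbf H|^{1/d}\le e^{-\epsilon_d}t_*$, then $\mathrm{MISE}(\mathbf H)/\mathrm{MISE}(\mathbf H_*)\to\infty$.*

The AMISE (2) is minimized by
$$
\mathbf H_A=t_A\mathbf D,\qquad t_A=\Big\{\frac{d\sigma^2R(k)^d}{n\mu_2^2\Theta}\Big\}^{1/(d+4)}\sim t_1 .
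$$
This is the bandwidth that a plug-in rule would return if it knew every functional exactly. The classical theory thus corresponds to fixing $\rho=1$ in (4).

To see when this is correct, suppose that the covariates are i.i.d. with a fixed density $f_1$ and that
$$
4\log n/d^2\to\lambda\in[0,\infty]. \tag{6}
$$
Define, with $\infty\cdot0=0$,
$$
\psi_1(\rho)=\log\int k^{1+\rho}+\log\int_0^1f_1^{1-\rho},\qquad J=\inf_{r\ge1}\{r\psi_1(1/r)+\lambda(r-1)\}.
$$
With $\tilde k=k^2/R(k)$, define also
$$
\lambda_c=\psi_1'(1)-\psi_1(1)=\int\tilde k\log\frac{\tilde k}{k}+\int_0^1\log\frac1{f_1}.
$$
This is a sum of two Kullback–Leibler divergences. It is positive unless both $k$ and $f_1$ are uniform.

**Theorem 3** *Under assumptions A1–A5, with i.i.d. covariates and (6), $t_*/\eta\to e^J$. Moreover:*

*(i) if $\lambda>\lambda_c$, then $\mathrm{MISE}(\mathbf H_A)/\inf_{\mathcal H}\mathrm{MISE}\to1$;*

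*(ii) if $\lambda<\lambda_c$, then $\mathrm{MISE}(\mathbf H_A)/\inf_{\mathcal H}\mathrm{MISE}\to\{R(k)e^{-J}\}^4>1$;*

*(iii) if $0=\lambda<\lambda_c$, the limit in (ii) is*
$$
\big\{R(k)\,e^{\mathrm{ent}(k)-\mathrm{ent}(f_1)}\big\}^4,\qquad \mathrm{ent}(g)=-\int g\log g, \tag{7}
$$
*and $\mathrm{AMISE}(\mathbf H_*)\to\infty$ although $\mathrm{MISE}(\mathbf H_*)\to0$.*

**Remark 2** The threshold is $d=2(\log n/\lambda_c)^{1/2}$. Beyond it, changing the relative sizes of the bandwidths does not help. By Theorem 1, every $\mathbf H\in\mathcal H$ with $|\mathbf H|^{1/d}\sim t_1$ suffers at least the loss in (ii). Since $t_1^4$ is proportional to $n^{-4/(d+4)}$, a constant factor in the MISE corresponds to a factor exponential in $d$ in the sample size. At $\lambda=\lambda_c$ the proof gives $t_A\sim t_*$, but no claim is made about $\mathrm{MISE}(\mathbf H_A)$.

By Theorems 2 and 3, the optimal MISE depends on the kernel, to first order, only through $\mu_2^2e^{4J}$. Let $k_r$ be the density proportional to $(1-u^2)_+^r$. The values $r=1,2,3$ give the Epanechnikov, biweight and triweight kernels.

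**Theorem 4** *In the setting of Theorem 3, $\mu_2^2e^{4J}$ has a unique minimizer, up to scale, among symmetric log-concave kernels. Let $\lambda_E=\log5-47/30-\int_0^1\log f_1$. The minimizer is*

*(i) the Epanechnikov kernel if $\lambda\ge\lambda_E$;*

*(ii) $k_{r(\lambda)}$ if $0<\lambda<\lambda_E$, where $r(\lambda)$ increases continuously from 1 to $\infty$ as $\lambda$ decreases from $\lambda_E$ to 0;*

*(iii) the Gaussian kernel if $\lambda=0$.*

A standard data driven rule attains (5). Compute $\hat G$ and the estimators (1) from the first $n'=\lceil n/2\rceil$ observations, for all bandwidths $h_j\in\{1/n,2/n,\dots,1\}$. Let $\hat F_{CV}$ be the one that minimizes
$$
\sum_{i>n'}\int_I\{\hat Z_i(y)-\hat F_L(y|\mathbf X_i)\}^2dy .
$$

**Theorem 5** *Under assumptions A1–A6, $\mathbb E\|\hat F_{CV}-F\|^2\le\{1+o(1)\}\inf_{\mathcal H}\mathrm{MISE}$, where the infimum refers to the full sample.*

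## 4 Numerical examples.

Table 1 evaluates the formulas of Theorem 3 for a uniform and a skewed covariate density. The entries are limiting constants and not simulation results.

Table 1: Threshold and limiting loss of the AMISE bandwidth.

| Kernel | $f_1$ on $[0,1]$ | $\lambda_c$ | Critical $d/\sqrt{\log n}$ | MISE ratio (7) |
|---|---|---|---|---|
| Gaussian | uniform | 0.0966 | 6.44 | 1.85 |
| Epanechnikov | uniform | 0.0428 | 9.67 | 1.26 |
| Gaussian | $\propto e^{-5x}$ | 0.980 | 2.02 | 24.9 |
| Epanechnikov | $\propto e^{-5x}$ | 0.927 | 2.08 | 16.9 |

The first ratio is exactly $e^2/4$. The skewed design has a much larger effect than the choice of kernel. The variance term of the AMISE charges for the whole cube, whereas for $\lambda=0$ only the region occupied by typical covariate vectors matters. The ratio (7) is unbounded as $\mathrm{ent}(f_1)\to-\infty$.

## 5 Conclusions and future work.

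The optimal MISE of the local linear conditional survival estimator was determined to first order for a growing number of covariates. For i.i.d. covariates, the AMISE bandwidth and the Epanechnikov kernel are optimal up to explicit multiples of $\sqrt{\log n}$ covariates. Beyond these thresholds they are replaced by (4) and by the kernels of Theorem 4. Hold-out cross-validation needs no modification, although the exhaustive search in Theorem 5 is computationally expensive.

The range $d\log d\ge c\log n$ is not covered, since there powers of $d$ compete with powers of the bandwidth. Unbounded covariates, irrelevant covariates and joint optimization over larger time bandwidths are also left open.

## 6 Technical details.

### 6.1 Assumptions.

The law of the data may change with $n$. The kernels $k$ and $W$ and the constants $A\ge2$ and $0<\tau_0<\tau_1<\tau$ are fixed.

**A1.** $k$ is a symmetric log-concave density. $W$ is the c.d.f. of a symmetric density on $[-1,1]$, and $0\le b\le\eta^{3/2}$. For $b=0$, $W\{(y-Y_i)/b\}$ means $\mathbf 1_{\{Y_i\le y\}}$.

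**A2.** $d\to\infty$ and $d\log d=o(\log n)$.

**A3.** $f$ is positive on $Q$ and zero outside it, and $|\log f(\mathbf x)-\log f(\mathbf x')|\le A|\mathbf x-\mathbf x'|_1$ on $Q$.

**A4.** $U$ is independent of $(T,\mathbf X)$, $G$ is continuous and $P(Y>\tau)\ge1/A$.

**A5.** On $[0,\tau]\times Q$, the partial derivatives of $F$ up to order three are continuous and bounded by $d^A$. On $I\times Q$, $1/A\le F\le1-1/A$. For all $v_1,\dots,v_d\ge0$, $\|\sum_jv_j\partial_j^2F\|\ge d^{-A}\max_jv_j$.

**A6.** For $0\le\rho\le1$, the variance of $\log f$ under the density on $Q$ proportional to $f^{1-\rho}$ is at most $A^2d$.

For independent covariates, A3 implies A6. The last part of A5 is a quantitative form of the usual condition that the leading bias cannot vanish. A5 holds, for example, in a Cox model with a fixed smooth positive baseline hazard, $\sum_j|\beta_j|$ bounded, and $\min_j|\beta_j|$ at least a fixed power of $1/d$.

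Below, $n$ is large, and $c,C$ are positive constants depending only on the fixed quantities. **The notations $a\lesssim a'$ and $a=\tilde O(a')$ mean $|a|\le d^Ca'$**, uniformly in $y\in I$, $\mathbf x$ and $\mathbf H\in\mathcal H$. Euclidean norms of vectors and matrices are written $|\cdot|$, except that $|\mathbf H|$ is a determinant. Put $\bar h=\max_jh_j$. By A2 and A5,
$$
d^C\eta^c\to0\ \text{ for all }c,C>0,\qquad n^{-1/3}\le\eta^{10},\qquad B(\mathbf H)\gtrsim\bar h^4\ge\eta^5. \tag{8}
$$

Let $Z_i$ be $\hat Z_i$ with $G$ in place of $\hat G$. Then $0\le Z_i\le A$, and
$$
\mathbb E(Z_i|\mathbf X_i=\mathbf x)=\int F(y-bs|\mathbf x)\,dW(s)=F(y|\mathbf x)+\tilde O(\eta^3),\qquad \mathrm{Var}(Z_i|\mathbf X_i)\ge c. \tag{9}
$$
The variance bound holds because the mean of $Z_i$ and the probability that $Z_i=0$ are both at least $1/(2A)$.

The inequality of Bitouzé et al. (1999), applied to the censoring distribution, states that $\sqrt n\sup_yP(T>y)|\hat G(y)-G(y)|$ exceeds $s$ with probability at most $2.5e^{-2s^2+Cs}$. Hence, with probability at least $1-1/n$,
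$$
\max_i\sup_{y\in I}|\hat Z_i(y)-Z_i(y)|\le Cn^{-1/3}. \tag{10}
$$

Log-concave densities are bounded and have exponential tails and log-concave marginals. On the line they have nondecreasing hazard rates. The inequality of Harris (1960) is used in the following form. If $g_1\ge0$ is nondecreasing and $g_2\ge0$ is nonincreasing in each $|u_j|$, then
$$
\int g_1g_2K\le\int g_1K\int g_2K. \tag{11}
$$

### 6.2 Auxiliary lemmas.

Let $\Omega=[\eta^{1/3},1-\eta^{1/3}]^d$. For $\mathbf x\in Q$ define
$$
N=n|\mathbf H|f(\mathbf x),\qquad V_{\mathbf x}=\int K\min(1,K/N),\qquad \chi(\mathbf x)=\int K(\mathbf u)\mathbf 1_{\{\mathbf x+\mathbf H\mathbf u\in Q\}}d\mathbf u,
$$
so that $V(\mathbf H)=\int V_{\mathbf x}f$. Put $p=\mathbb EK_1$ and let $\pi(\mathbf u)=|\mathbf H|K(\mathbf u)f(\mathbf x+\mathbf H\mathbf u)/p$, which is a density. Set
$$
\boldsymbol\Gamma=\int\mathbf z\mathbf z^\top\pi,\qquad \boldsymbol\gamma=\mathbb E(K_1\mathbf z_1Z_1)/p,\qquad F_{\mathbf H}=\mathbf e_1^\top\boldsymbol\Gamma^{-1}\boldsymbol\gamma,\qquad \boldsymbol\Gamma_0=\mathrm{diag}(1,\mu_2,\dots,\mu_2).
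$$
When $\mathbf S$ is invertible, let $\ell(\mathbf u)=\mathbf e_1^\top\mathbf S^{-1}\mathbf z(\mathbf u)$. Then $w_i=K_i\ell(\mathbf u_i)$, $\sum w_i=1$ and $\sum K_i\ell(\mathbf u_i)^2=\ell(\mathbf 0)$. By Cauchy–Schwarz, for every index set $L$,
$$
\Big(\sum_{i\in L}|w_i|\Big)^2\le\ell(\mathbf 0)\sum_{i\in L}K_i. \tag{12}
$$

**Lemma 1** *(a) Fix $m\ge0$, and let $\log g$ be $C$-Lipschitz in each coordinate on $Q$. Then $\int_Qg\chi^{-m}\le2\int_Qg$ and $\int_{Q\setminus\Omega}g\chi^{-m}\lesssim\eta^{1/3}\int_Qg$.*

*(b) On $Q$, $p=|\mathbf H|f\chi\{1+\tilde O(\bar h)\}$, $|\boldsymbol\Gamma|+|\boldsymbol\Gamma^{-1}|\lesssim1$ and $F_{\mathbf H}-F=\tilde O(\bar h^2)$. On $\Omega$, $\chi=1+\tilde O(\bar h)$ and $\boldsymbol\Gamma=\boldsymbol\Gamma_0+\tilde O(\bar h)$.*

*(c) $\|F_{\mathbf H}-F\|^2=\{1+o(1)\}B(\mathbf H)$.*

*Proof* (a) Write $\chi=\prod_j\chi_j(x_j)$. Then $1/3\le\chi_j\le1$ and $\int_0^1(1-\chi_j)\le Ch_j$. As a function of one coordinate, $g$ is at most $e^C$ times its integral over that coordinate. Hence
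$$
\int g\chi_j^{-m}dx_j\le(1+C\bar h)\int g\,dx_j .
$$
If $x_j$ is restricted to lie within $\eta^{1/3}$ of an endpoint, the factor $1+C\bar h$ becomes $C\eta^{1/3}$. Apply these bounds to each coordinate in turn and use $d\bar h\to0$.

(b) Let $\pi^0=K\mathbf 1_{\{\mathbf x+\mathbf H\mathbf u\in Q\}}/\chi$. Under $\pi^0$ the coordinates are independent, with densities at most $3k$. Their means are therefore bounded and their variances are bounded below. So the smallest eigenvalue of $\int\mathbf z\mathbf z^\top\pi^0$ is at least $c/d$.

On the support of $\pi^0$, A3 gives
$$
|f(\mathbf x+\mathbf H\mathbf u)/f(\mathbf x)-1|\le A\bar h|\mathbf u|_1e^{A\bar h|\mathbf u|_1},
$$
and $\int e^{2A\bar h|\mathbf u|_1}\pi^0\le(1+C\bar h)^d\le2$. This yields the formula for $p$. It also shows that moments of any fixed order under $\pi$ and $\pi^0$ differ by $\tilde O(\bar h)$.

For $\mathbf x\in\Omega$, the truncation removes only values $|u_j|>\eta^{1/3}/\bar h$. By Markov's inequality it changes $\chi$ and the moments by $\tilde O(\bar h^2\eta^{-2/3})=\tilde O(\bar h)$. The claims on $\chi$ and $\boldsymbol\Gamma$ follow.

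The signed density $\mathbf e_1^\top\boldsymbol\Gamma^{-1}\mathbf z\,\pi$ integrates each affine function to its value at $\mathbf 0$. Taylor's theorem, (9) and $\eta^3\le\eta^{1/2}\bar h^2$ then give $F_{\mathbf H}-F=\tilde O(\bar h^2)$.

(c) On $\Omega$, $\mathbf e_1^\top\boldsymbol\Gamma^{-1}\mathbf z=1+\tilde O(\bar h|\mathbf z|)$. One further term of the Taylor expansion gives
$$
F_{\mathbf H}-F=\frac{\mu_2}2\sum_jh_j^2\partial_j^2F+\tilde O(\eta^{1/2}\bar h^2).
$$
By (a) with $g=f$, the set $Q\setminus\Omega$ contributes $\tilde O(\eta^{1/3}\bar h^4)$ to both $\|F_{\mathbf H}-F\|^2$ and $B$. Now use (8). ∎

**Lemma 2** *For $\mathbf x\in Q$, $\mathbb E\min\{1,|\mathbf S/(np)-\boldsymbol\Gamma|^2\}\lesssim\chi^{-2}V_{\mathbf x}$ and*
$$
|\mathbb E\hat F_L-F_{\mathbf H}|+\mathbb E(\hat F_L-F_{\mathbf H})^2\lesssim\chi^{-2}V_{\mathbf x}+n^{-1/3}.
$$

*Proof* Put $\xi_i=K_i(\mathbf z_i\mathbf z_i^\top,\mathbf z_iZ_i)/p$, whose mean is $(\boldsymbol\Gamma,\boldsymbol\gamma)$, and let $\mathbf s=n^{-1}\sum\xi_i-\mathbb E\xi_1$. The estimator (1) formed with the $Z_i$ is a function $\Psi(\mathbf s)\in[0,1]$, with $\Psi(\mathbf 0)=F_{\mathbf H}$.

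By Lemma 1(b) and A5, there is a ball $|\mathbf s|\le d^{-C}$ on which the matrix inverse is $\tilde O(1)$ and clipping is inactive. Use Taylor's theorem inside this ball and boundedness outside it. With $\mathbf g=\nabla\Psi(\mathbf 0)=\tilde O(1)$, this gives, for all $\mathbf s$,
$$
|\Psi(\mathbf s)-\Psi(\mathbf 0)|\lesssim|\mathbf s|,\qquad |\Psi(\mathbf s)-\Psi(\mathbf 0)-\mathbf g\cdot\mathbf s|\lesssim|\mathbf s|^2. \tag{13}
$$

Let $\nu=\mathbb E\{|\xi_1|\min(1,|\xi_1|/n)\}$. Since $|\xi_1|\le CK_1|\mathbf z_1|^2/p$, Lemma 1(b) and (11) give
$$
\nu\le C\chi^{-2}\int|\mathbf z|^4e^{A\bar h|\mathbf u|_1}\min(1,K/N)\,K\lesssim\chi^{-2}V_{\mathbf x}.
$$
The claims are trivial if $\nu>1$. Otherwise let $\mathbf s'=n^{-1}\sum\xi_i\mathbf 1_{\{|\xi_i|\le n\}}-\mathbb E\xi_1$. Then
$$
P(\mathbf s\ne\mathbf s')\le\nu,\qquad|\mathbb E\mathbf s'|\le\nu,\qquad\mathbb E|\mathbf s'|^2\le2\nu .
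$$
These bounds prove the first claim. Together with (13), they prove the second for $\Psi(\mathbf s)$.

On the ball, (12) gives $\sum|w_i|\lesssim1$. So $|\hat F_L-\Psi(\mathbf s)|\lesssim n^{-1/3}$ there whenever (10) holds. The remaining event has probability $\tilde O(\nu)+1/n$. ∎

**Lemma 3** *For every $t>0$,*
$$
t\,\mathrm{vol}\{K>t\}\ge c\,d^{-1/2}\min\Big\{\int(K-t)_+,\ \int\min(K,t)\Big\}.
$$

*Proof* Let $\boldsymbol\zeta$ have density $K$, and let $E$ be an independent standard exponential variable. Then $E-\log K(\boldsymbol\zeta)$ has variance at most $Cd$ and density $q(a)=e^{-a}\mathrm{vol}\{K>e^{-a}\}$. This density is log-concave by the Brunn–Minkowski inequality. At $a=-\log t$, its two tail probabilities are the two integrals in the statement. A log-concave density with variance $s^2$ is, at each point, at least $c/s$ times the smaller tail probability (Bobkov 1999, Proposition 4.1). ∎

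The next lemma is the key to the lower bound. It includes bandwidths so small that $\mathbf S$ is far from its expectation. Write $|\mathbf w|^2=\sum w_i^2$, with $|\mathbf w|=\infty$ if $\mathbf S$ is singular.

**Lemma 4** *For $\mathbf x\in\Omega$ there is an event $\mathcal E$, determined by the covariates, such that*
$$
\mathbb E\{\mathbf 1_{\mathcal E}\min(1,|\mathbf w|^2)\}\gtrsim V_{\mathbf x}.
$$
*On $\mathcal E$, either $\mathbf S$ is singular or $\sum|w_i|\lesssim1+|\mathbf w|$.*

*Proof* Let $\varepsilon=d^{-C_1}$, where $C_1\ge2$ is a large constant.

*Case 1: $V_{\mathbf x}\le\varepsilon$.* Put $a_i=K_i/(np)$ and $\boldsymbol\Gamma_{-i}=\sum_{j\ne i}a_j\mathbf z_j\mathbf z_j^\top$. Let $\mathcal G_i$ be the event $|\boldsymbol\Gamma_{-i}-\boldsymbol\Gamma_0|\le d^{-2}$, which is independent of $\mathbf X_i$. Lemma 1(b) and Lemma 2, applied to $n-1$ observations, give $P(\mathcal G_i)\ge1/2$ if $C_1$ is large enough.

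Take $\mathcal E=\bigcup_i\mathcal G_i$. On $\mathcal G_i$ we have $\sum_{j\ne i}a_j\le2$ and $np\,\ell(\mathbf 0)\le\mathbf e_1^\top\boldsymbol\Gamma_{-i}^{-1}\mathbf e_1\le2$. By (12), $\sum_{j\ne i}|w_j|\le2$. Since the weights sum to one, $\sum_j|w_j|\le5$.

If $\mathcal G_i$ holds and $|\mathbf u_i|\le d$, the Sherman–Morrison formula gives
$$
w_i=\frac{a_i\,\mathbf e_1^\top\boldsymbol\Gamma_{-i}^{-1}\mathbf z_i}{1+a_i\,\mathbf z_i^\top\boldsymbol\Gamma_{-i}^{-1}\mathbf z_i}\ge\frac{a_i/2}{1+Cd^2a_i}\gtrsim\min(1,a_i).
$$
Let $\Xi=\sum_i\mathbf 1_{\mathcal G_i}\mathbf 1_{\{|\mathbf u_i|\le d\}}\min(1,a_i)^2$. This variable vanishes off $\mathcal E$ and is at most 3 on $\mathcal E$. Hence $\mathbf 1_{\mathcal E}\min(1,|\mathbf w|^2)\gtrsim\Xi$. By independence, A3 and Lemma 1(b),
$$
\mathbb E\Xi\ge cN\int_{|\mathbf u|\le d}\min(1,K/N)^2 .
$$

To compare this with $V_{\mathbf x}$, note that
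$$
V_{\mathbf x}=N\int\min(1,K/N)^2+\int(K-N)_+ .
$$
The last term is at most $1/2$, so Lemma 3 bounds it by $C\sqrt d\,N\,\mathrm{vol}\{K>N\}$. Therefore $N\int\min(1,K/N)^2\ge cV_{\mathbf x}/\sqrt d$. By (11) and Markov's inequality, the part of this integral over $|\mathbf u|>d$ is at most
$$
\int_{|\mathbf u|>d}K\min(1,K/N)\le\mu_2V_{\mathbf x}/d .
$$
Thus $\mathbb E\Xi\gtrsim V_{\mathbf x}$.

*Case 2: $V_{\mathbf x}>\varepsilon$.* It suffices to find $\mathcal E$ with $P(\mathcal E)\ge1/2$ on which $|\mathbf w|\gtrsim1$ and the bound on $\sum|w_i|$ holds.

Put $M=4/\varepsilon$ and $t'=N/M$. Since $V_{\mathbf x}\le\varepsilon/2+\int K\mathbf 1_{\{K>2t'\}}$, we have $\int(K-t')_+\ge\varepsilon/4$. In particular $t'<K(\mathbf 0)$. The function $t\mapsto N\,\mathrm{vol}\{K>t\}$ is continuous on $(0,K(\mathbf 0))$, by the log-concavity of $q$ in Lemma 3, and it is at most $M$ at $t'$. Choose $t\in(0,t']$ at which it equals $M$. If there is no such value, take $t=0$. In both cases $\mathcal D=\{K>t\}$ has volume at most $M/N$.

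Let $r$ be the supremum of $|\mathbf u|_\infty$ on $\mathcal D$. The set $\mathcal D$ is convex and invariant under permutations and sign changes, so it contains $(-r/d,r/d)^d$. Since $N^{1/d}\ge e^{-A}\eta^{1/4}$, it follows that $r\lesssim\eta^{-1/4}$ and $\bar hr\lesssim\eta^{1/2}$. Hence $\mathbf x+\mathbf H\mathcal D\subset Q$, and on this set $f$ is within a factor 2 of $f(\mathbf x)$. By Markov's inequality, with probability at least $7/8$,
$$
\#\{i:\mathbf u_i\in\mathcal D\}\le16M. \tag{14}
$$
If $t=0$, take this event as $\mathcal E$. On it, either $\mathbf S$ is singular or $1\le\sum|w_i|\le16M|\mathbf w|$, as required.

Now suppose $t>0$. Lemma 3 gives
$$
\int\min(K,t)\le C\sqrt d\,\varepsilon^{-1}t\,\mathrm{vol}(\mathcal D)\lesssim t/N .
$$
The log-concave density proportional to $\min(K,t)$ therefore gives mass $\gtrsim1$ to $\mathcal D$. Each of its marginals is symmetric and has a value $\theta\gtrsim1/r$ at zero. Monotonicity of the hazard rate gives $P(|u_j|>s)\le e^{-2\theta s}$. As $Ad\bar h\le\theta$, Hölder's inequality shows that $e^{A\bar h|\mathbf u|_1}$ has mean at most 2 under this density. By A3,
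$$
\mathbb E\sum_i\min(K_i,t)\le2N\int\min(K,t)\lesssim t .
$$
So, for some $M'\lesssim1$, with probability at least $7/8$,
$$
\sum_{i:\,\mathbf u_i\notin\mathcal D}K_i\le M't. \tag{15}
$$

The law of $\mathbf u_i$ is a mixture that gives weight $M/(2n)$ to the uniform law on $\mathcal D$. With probability tending to one, at least $M/4\ge d^2$ observations come from this component. By Wendel (1962), $m$ independent points from a centrally symmetric density on $\mathbb R^d$ lie in a common half-space through the origin with probability $P\{\mathrm{Bin}(m-1,1/2)\le d-1\}$. Hence, with probability tending to one, $\mathbf 0$ is in the convex hull of those $\mathbf u_i$ that lie in $\mathcal D$. Let $\mathcal E$ be the intersection of this event with (14) and (15).

Suppose $\mathcal E$ holds and $\mathbf S$ is invertible. As $\ell$ is affine, some $\mathbf u_i\in\mathcal D$ has $\ell(\mathbf u_i)\ge\ell(\mathbf 0)>0$. Thus $t\,\ell(\mathbf 0)\le w_i\le|\mathbf w|$. Combining this with (12), (14) and (15),
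$$
1\le\sum_i|w_i|\le16M|\mathbf w|+(M'|\mathbf w|)^{1/2}.
$$
This gives both $|\mathbf w|\gtrsim1$ and $\sum|w_i|\lesssim1+|\mathbf w|$. ∎

For the last lemma, regard $V$ as a function $V[a]$ of $a=\log(n|\mathbf H|)$, and put
$$
\psi(\rho)=d\log\int k^{1+\rho}+\log\int_Qf^{1-\rho},\qquad\Lambda(a)=\max_{0\le\rho\le1}\{\rho a-\psi(\rho)\}.
$$
By A1 and A6, $\psi''\le C_0d$ on $[0,1]$ for a constant $C_0\ge1$. The expression (3) has the form of the dependence testing bound of Polyanskiy et al. (2010), and $\Lambda$ is analogous to the random coding exponent of Gallager (1965). The proof is the usual exponential tilting argument.

**Lemma 5** *With $s=(2C_0d)^{1/2}$,*
$$
\tfrac12e^{-\Lambda(a+2s)}\le V[a]\le e^{-\Lambda(a)} .
$$
*Further, $\Lambda(a)=0$ for $a\le\psi'(0)$. For $a\ge\psi'(0)$ and $0\le x\le d$, $\Lambda(a+x)\ge\Lambda(a)+x^2/(2C_0d)$.*

*Proof* Let $\iota=\log K(\boldsymbol\zeta)-\log f(\mathbf X)$, with $\boldsymbol\zeta$ independent of $\mathbf X$. Then $V[a]=\mathbb E\min(1,e^{\iota-a})$ and $\psi(\rho)=\log\mathbb Ee^{\rho\iota}$. The upper bound follows from $\min(1,x)\le x^\rho$.

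Let $\rho$ attain $\Lambda(a)$. Under the law tilted by $e^{\rho\iota}$, the event $|\iota-\psi'(\rho)|\le s$ has probability at least $1/2$. We have $\psi'(\rho)\ge a$ if $\rho<1$, and $\psi'(\rho)\le a$ if $\rho>0$. Checking the cases $\rho=0$, $0<\rho<1$ and $\rho=1$ shows that, on this event,
$$
e^{-\rho\iota}\min(1,e^{\iota-a+s})\ge e^{-\rho(a+s)} .
$$
Hence $V[a-s]\ge\frac12e^{\psi(\rho)-\rho(a+s)}\ge\frac12e^{-\Lambda(a+s)}$, which is the lower bound.

Convexity of $\psi$ gives $\Lambda=0$ up to $\psi'(0)$. For $a\ge\psi'(0)$, convexity of $\Lambda$ gives
$$
\Lambda(a+x)-\Lambda(a)\ge\Lambda\{\psi'(0)+x\}\ge\max_{0\le\rho\le1}(\rho x-C_0d\rho^2/2)=\frac{x^2}{2C_0d}. \qquad ∎
$$

### 6.3 Proof of Theorem 1.

The function $f(\mathbf x)V_{\mathbf x}=\int K\min\{f(\mathbf x),K/(n|\mathbf H|)\}$ has an $A$-Lipschitz logarithm in each coordinate. By Lemma 1(a),
$$
\int_Q\chi^{-2}V_{\mathbf x}f\le2V,\qquad\int_\Omega V_{\mathbf x}f\ge V/2 .
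$$
The upper bound follows from Lemma 1(c), Lemma 2, (8) and
$$
\mathrm{MISE}\le(1+1/d)\|F_{\mathbf H}-F\|^2+(1+d)\,\mathbb E\|\hat F_L-F_{\mathbf H}\|^2 .
$$

For the lower bound, first use the pointwise inequality
$$
\mathbb E(\hat F_L-F)^2\ge(F_{\mathbf H}-F)^2-2|F_{\mathbf H}-F|\,|\mathbb E\hat F_L-F_{\mathbf H}| .
$$
With Lemmas 1 and 2 and (8), it gives
$$
\mathrm{MISE}\ge\{1-o(1)\}B-d^C\bar h^2V. \tag{16}
$$

Next fix $\mathbf x\in\Omega$ and condition on the covariates, with $\mathcal E$ holding and $\mathbf S$ invertible. Let $Z_i'$ be conditionally independent copies of the $Z_i$. By (9), $\sum w_i(Z_i-Z_i')$ has second moment at least $c|\mathbf w|^2$ and fourth moment at most $C|\mathbf w|^4$. The Paley–Zygmund and triangle inequalities show that $|\sum w_iZ_i-F|\ge c|\mathbf w|$ with conditional probability at least $c$.

When (10) also holds, Lemma 4 shows that replacing $Z_i$ by $\hat Z_i$ changes the sum by $\tilde O\{n^{-1/3}(1+|\mathbf w|)\}$. Since $1/A\le F\le1-1/A$, it follows that
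$$
|\hat F_L-F|\ge c\min(1,|\mathbf w|)-d^Cn^{-1/3}.
$$
The same inequality holds when $\mathbf S$ is singular. Lemma 4 and integration over $I\times\Omega$ now give
$$
\mathrm{MISE}\ge d^{-C}V-d^Cn^{-2/3}. \tag{17}
$$
Add $1-1/d$ times (16) to $1/d$ times (17), and use (8). ∎

### 6.4 Proof of Theorem 2.

By A5 the minimum defining $\Theta$ is attained, $1\lesssim\Theta\lesssim1$ and $\max_jv_j\lesssim1$. In the inner product of $\|\cdot\|$, the Lagrange conditions read
$$
v_j\Big\langle\partial_j^2F,\sum_lv_l\partial_l^2F\Big\rangle=\Theta/d,
$$
so $\min_jv_j\gtrsim1$.

Next, $t_*\le t_1\le C\eta$. Also $\psi(\rho)\ge\rho\psi'(0)\ge-C\rho d$, which gives $t_\rho\ge c\eta$ for every $\rho$. Thus $c\eta\le t_*\le C\eta$. These bounds show that $t_A\sim t_1$ and that $\mathbf H_*,\mathbf H_A\in\mathcal H$.

For $t>0$, (4) gives $e^{\psi(\rho)}(nt^d)^{-\rho}=t^4(t_\rho/t)^{4+\rho d}$. Therefore $a_*=\log(nt_*^d)$ satisfies $e^{-\Lambda(a_*)}=t_*^4<1$, and so $a_*>\psi'(0)$.

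If $|\mathbf H|^{1/d}\ge e^{\epsilon_d}t_*$, then $a\ge a_*+d^{2/3}$, and Lemma 5 gives
$$
V(\mathbf H)\le t_*^4\exp(-cd^{1/3}). \tag{18}
$$
By Theorem 1, $\mathrm{MISE}(\mathbf H_*)\sim B(\mathbf H_*)\sim\mu_2^2\Theta t_*^4/4$.

If $|\mathbf H|^{1/d}\le e^{-\epsilon_d}t_*$, then $a+2s\le a':=a_*-d^{2/3}/2$. Either $a'\le\psi'(0)$, so that $\Lambda(a')=0$, or $\Lambda(a')\le\Lambda(a_*)-cd^{1/3}$. Hence
$$
V(\mathbf H)\ge\tfrac12\min\{1,\ t_*^4\exp(cd^{1/3})\}.
$$
By (8), this exceeds $t_*^4$ by more than any power of $d$. Theorem 1 gives $\mathrm{MISE}(\mathbf H)/\mathrm{MISE}(\mathbf H_*)\to\infty$, uniformly over such $\mathbf H$.

For all other $\mathbf H\in\mathcal H$, use $\mathrm{MISE}\ge\{1-o(1)\}B$ together with
$$
B(\mathbf H)\ge\tfrac14\mu_2^2\Theta|\mathbf H|^{4/d}\ge\tfrac14\mu_2^2\Theta\,e^{-4\epsilon_d}t_*^4 .
$$
This proves (5). It also shows that optimality forces $|\mathbf H|^{1/d}\sim t_*$. ∎

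### 6.5 Proof of Theorem 3.

Here A6 holds and $\psi=d\psi_1$. With $\lambda_n=4\log n/\{d(d+4)\}\to\lambda$, (4) becomes
$$
\log\frac{t_\rho}{\eta}=\frac{\psi_1(\rho)+\lambda_n(1-\rho)}{\rho+4/d}. \tag{19}
$$
Fixing $\rho>0$ gives $\limsup\log(t_*/\eta)\le J$.

For the reverse inequality, take minimizers $\rho_n$ and pass to a convergent subsequence. If the limit is positive, (19) gives the claim directly. Suppose $\rho_n\to0$. The bounds $t_*\le C\eta$ and $\psi_1(\rho)\ge-C\rho$ imply $\lambda_n\le C(\rho_n+4/d)$. Since $d\lambda_n\to\infty$, this forces $\lambda=0$ and $d\rho_n\to\infty$. The lower limit in (19) is then at least $\psi_1'(0)$, which equals $J$ when $\lambda=0$. Thus $t_*/\eta\to e^J$, and $t_A/t_*\to R(k)e^{-J}$.

The function $r\psi_1(1/r)+\lambda(r-1)$ is convex. At $r=1$ it has value $\log R(k)$ and derivative $\lambda-\lambda_c$. So $J=\log R(k)$ if $\lambda\ge\lambda_c$, and $J<\log R(k)$ otherwise.

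If $\lambda<\lambda_c$, then (18) applies to $\mathbf H_A$. Hence $\mathrm{MISE}(\mathbf H_A)\sim\mu_2^2\Theta t_A^4/4$, which proves (ii).

For (iii), use $\psi_1'(0)=\mathrm{ent}(f_1)-\mathrm{ent}(k)$. The variance term of (2) at $\mathbf H_*$ equals $\sigma^2t_*^4(t_1/t_*)^{d+4}e^{-d^{2/3}}$. It diverges, because $t_*^4=e^{-o(d)}$ when $\lambda=0$.

Part (i) needs a bound without the factor $d^C$. At $\mathbf H=\mathbf H_A$, put $V_0=R(k)^d/(n|\mathbf H|)=e^{\psi(1)-a}$. The first order condition for (2) is $\sigma^2V_0=4B/d$. It therefore suffices to show that
$$
\mathbb E\|\hat F_L-F_{\mathbf H}\|^2\le CV_0+\tilde O(n^{-1/3}). \tag{20}
$$

The first order condition also gives $a/d=\psi_1(1)+\lambda_n+o(1)$. Since $\lambda>\lambda_c$, there is a fixed $m\in(2,3)$ with $a/d\ge\psi_1'(m-1)+c$. By convexity,
$$
e^{\psi(\rho)-\rho a}\le e^{-cd}V_0\qquad\text{for }\rho=m/2\text{ and }\rho=m-1. \tag{21}
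$$
Use the notation of Lemma 2. By (13), the inequality $\min(1,x)^2\le x^{m/2}$ and the last paragraph of that proof,
$$
\mathbb E(\hat F_L-F_{\mathbf H})^2\le C\,\mathbb E(\mathbf g\cdot\mathbf s)^2+d^C\,\mathbb E|\mathbf s|^m+d^Cn^{-1/3}.
$$

For $j=2$ and $j=m$, (11) gives $n^{1-j}\mathbb E|\xi_1|^j\lesssim\chi^{-j}N^{1-j}\int K^j$. Rosenthal's inequality, applied coordinatewise, and Jensen's inequality $(\int K^2)^{m/2}\le\int K^{1+m/2}$ yield
$$
\mathbb E|\mathbf s|^m\lesssim\chi^{-m}\Big(N^{-m/2}\int K^{1+m/2}+N^{1-m}\int K^m\Big).
$$
By Lemma 1(a) and (21), the integral of this bound against $f$ is $\tilde O(e^{-cd}V_0)$.

It remains to bound the linear term. Differentiation gives
$$
\mathbf g\cdot\xi_1=(K_1/p)(\mathbf e_1^\top\boldsymbol\Gamma^{-1}\mathbf z_1)(Z_1-\mathbf z_1^\top\boldsymbol\Gamma^{-1}\boldsymbol\gamma),
$$
and $\boldsymbol\Gamma^{-1}\boldsymbol\gamma=F\mathbf e_1+\tilde O(\bar h)$ by (9) and A5. On $\Omega$, Lemma 1(b) then gives $|\mathbf g\cdot\xi_1|\le C(K_1/p)(1+d^C\bar h|\mathbf z_1|^2)$. By (11), $\mathbb E(\mathbf g\cdot\mathbf s)^2\le CR(k)^d/N$ there, which integrates against $f$ to at most $CV_0$. Off $\Omega$, the bound $\tilde O\{\chi^{-2}R(k)^d/N\}$ integrates to $\tilde O(\eta^{1/3}V_0)$ by Lemma 1(a). This proves (20). ∎

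### 6.6 Proof of Theorem 4.

The quantity to be minimized is $J+\frac12\log\mu_2$. It is the infimum over $r\ge1$ of
$$
\Big\{r\log\int k^{1+1/r}+\tfrac12\log\mu_2\Big\}+\phi(r)+\lambda(r-1),\qquad\phi(r)=r\log\int_0^1f_1^{1-1/r}. \tag{22}
$$
If $\lambda=0$, it equals $\frac12\log\mu_2-\mathrm{ent}(k)+\mathrm{ent}(f_1)$. The maximum entropy property of the Gaussian law gives (iii).

If $\lambda>0$, the infimum over $r$ is attained. For fixed $r$, the term in braces is scale invariant and is minimized only by rescalings of $k_r$. This is a known property of Rényi entropy (see Lutwak et al. 2005). To verify it, scale $k$ to have the second moment of $k_r$. Convexity then gives
$$
\int(k^{1+1/r}-k_r^{1+1/r})\ge c_r\int(1-u^2)_+(k-k_r)\ge c_r\int(1-u^2)(k-k_r)=0
$$
for some $c_r>0$, and the first inequality is strict unless $k=k_r$ almost everywhere.

The beta integral $\int(1-u^2)_+^rdu=\sqrt\pi\,\Gamma(r+1)/\Gamma(r+3/2)$ shows that the minimum value is
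$$
g(r)=r\log\frac{2r+2}{2r+3}-\log\frac{\sqrt\pi\,\Gamma(r+1)}{\Gamma(r+3/2)}-\tfrac12\log(2r+3).
$$
Differentiation gives $g'(r)=\omega(r+3/2)-\omega(r+1)$, where
$$
\omega(x)=\frac{\Gamma'(x+1)}{\Gamma(x+1)}-\log x=\int_0^\infty\Big(\frac1t-\frac1{e^t-1}\Big)e^{-xt}dt .
$$
The integrand is positive. So $g'$ increases strictly and continuously from $g'(1)=47/30-\log5$ to 0. The function $\phi$ is convex, with $\phi'(1)=\int_0^1\log f_1$ and $\phi'(r)\to0$.

Therefore $g(r)+\phi(r)+\lambda(r-1)$ is minimized at $r=1$ exactly when $\lambda\ge\lambda_E$. Otherwise it is minimized at the unique root $r(\lambda)$ of $g'(r)+\phi'(r)=-\lambda$, which has the stated properties. ∎

### 6.7 Proof of Theorem 5.

The argument is the usual one for sample splitting (Györfi et al. 2002, Chapter 7). Condition on the first $n'$ observations. Outside an event of probability at most $2/n$, the Kaplan–Meier bound behind (10) holds. The validation responses are then i.i.d. and bounded, and their regression function $m$ satisfies $\|m-F\|\lesssim\eta^3$.

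For a candidate $g$, the variable $\int_I\{(\hat Z_i-g)^2-(\hat Z_i-m)^2\}dy$, evaluated at $\mathbf X_i$, is bounded. Its mean is $\|g-m\|^2$ and its variance is at most $C\|g-m\|^2$. Apply Bernstein's inequality to the $n^d$ candidates. With probability at least $1-1/n$, every sample mean lies within $d^{-1}\|g-m\|^2+Cd^2n^{-1}\log n$ of its expectation. It follows that
$$
\mathbb E\|\hat F_{CV}-F\|^2\le\{1+o(1)\}\min_g\mathbb E\|g-F\|^2+\tilde O(\eta^6).
$$

Take the matrix $\mathbf H_*$ for sample size $n'$ and round its entries up to the grid. This changes $B$ by a factor $1+o(1)$ and preserves (18). By (4), replacing $n$ with $n'$ multiplies $t_*$ by at most $2^{1/d}$. Theorems 1 and 2 therefore bound the minimum above by $\{1+o(1)\}\mu_2^2\Theta t_*^4/4$. The remainder is negligible because $\Theta t_*^4\gtrsim\eta^4$. ∎
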